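# Theory on Erasure of Old Tasks in Continual Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Forgetting in continual learning (CL) is usually measured by the test error on old tasks. This does not tell us whether the model still contains evidence of those tasks. We ask when an old task is *erased*, in the sense that no test applied to the final weights can detect it, and we answer this question in the overparameterized linear model of Lin, Ju, Liang and Shroff. Erasure occurs at a sharp age, which we determine for every choice of the tasks whose inputs the observer knows. Knowing the inputs of the later tasks doubles this age. We also determine the distribution of the entire final weight vector in total variation. This yields the exact asymptotic power of the best test based on the weights alone. With $n$ samples per task and $p$ parameters, the number of tasks detectable from the weights peaks at $p\asymp n^2$ and is zero for $p\gg n^2$. The order of two adjacent tasks is already undetectable for $p\gg n^{4/3}$.

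## 1 Introduction

A continual learner fits one task after another, and each fit overwrites part of what came before. Lin et al. [1] quantified this effect for linear regression with Gaussian features. In their formulas, a task followed by $k$ others enters every expected test error with weight $(1-r)r^k$, where $r=1-n/p$.

This weight never vanishes, and expected errors do not say when it stops mattering. The final model has $p$ coordinates, and an observer may compute any function of them. We therefore ask: **after how many further tasks does the model cease to reveal which task was learned?** To our knowledge, this has not been determined for the model of [1]. We make three contributions.

First, we find the erasure age for an arbitrary bounded task sequence and an arbitrary set of disclosed inputs. A later task multiplies the squared signal-to-noise ratio by $r$ if its inputs are disclosed, and by $r^2$ if they are hidden. The standard argument, which runs two learners on the same data, gives only the factor $r$.

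Second, we describe the law of the final weights in all $p$ dimensions, up to a vanishing total variation error. The description is explicit and does not require the task sequence to be stationary. It implies that thresholding a single statistic, of the same form as a test error, is asymptotically optimal.

Third, we revisit the three factors studied in [1]: overparameterization, task similarity and task ordering. For example, adding parameters drives expected forgetting to zero over any fixed number of tasks. In a long sequence, however, it eventually makes even the newest task undetectable from the weights.

## 2 Related Work

**Theoretical studies in CL.** Evron et al. [2] related continual linear regression to the Kaczmarz method and bounded worst-case forgetting. Statistical analyses include [1] and later work on overparameterization and regularization [3, 4]. These results concern losses, and they do not bound the power of arbitrary tests.

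**Forgetting as a source of privacy.** Feldman et al. [5] showed that contractive iterations with injected noise protect early examples. Jagielski et al. [6] proposed measuring forgetting by the success of attacks. They identified randomness unknown to the attacker as a cause of forgetting and proved this for mean estimation. Our criterion follows their viewpoint. Privacy loss for a diffusion model of noisy least-squares SGD is computed in [7].

The closest CL study is that of Hu et al. [8], who certify unlearning by combining natural forgetting with output noise. Their guarantee covers worst-case data and general losses, whereas ours is specific to the model of [1]. In this model we obtain more: (1) no noise is injected; (2) an explicit test matches the erasure threshold; (3) we capture the faster erasure caused by hidden inputs, which a comparison of two runs on the same data cannot show.

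**Studies of distributions and memory lifetimes.** High-dimensional limit theorems for SGD describe summary statistics [9]. Li and Wu [10] obtain a total variation limit as the step size vanishes, using Gaussianity given the design. Bou-Rabee et al. [11] analyze Gaussian hit-and-run and Kaczmarz steps by synchronous coupling. Our Lemma A.3(a) uses the Gaussian invariance behind hit-and-run, and our rotation coupling adapts Tanaka's coupling of collisions [12].

Amit and Fusi [13] derived memory lifetimes for stochastic synapses from the signal-to-noise ratio of a fixed readout. Their trade-off between learning rate and lifetime is the analogue of our peak at $p\asymp n^2$. Our converse applies to every readout.

## 3 Continual Learning in Linear Models

**Ground truth and data.** Task $t\in\{1,\dots,T\}$ has a deterministic ground truth $w_t^*\in\mathbb R^p$, inputs $X_t\in\mathbb R^{p\times n}$ with i.i.d. $\mathcal N(0,1)$ entries, and labels
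$$y_t=X_t^\top w_t^*+z_t,\qquad z_t\sim\mathcal N(0,\sigma^2I_n).$$
All inputs and noises are independent.

**Learning procedure.** As in [1], $w_0=0$, and $w_t$ is the interpolator of task $t$ closest to $w_{t-1}$. Let $P_t$ be the projection onto the column space of $X_t$, and let $Q_t=I-P_t$. Then
$$w_t=Q_tw_{t-1}+P_tw_t^*+X_t(X_t^\top X_t)^{-1}z_t. \tag{1}$$
We write
$$\varepsilon=\frac np,\qquad r=1-\varepsilon,\qquad s=\frac{p\sigma^2}{p-n-1},\qquad N=\Big\lceil\frac{4\log p}{\varepsilon}\Big\rceil,\qquad \eta=\frac{\log p}{\sqrt n}.$$

**Assumption 3.1.** The numbers $\sigma>0$, $B<\infty$ and $\kappa<1$ are fixed. Every ground truth has norm at most $B$. Moreover, $n\le\kappa p$, $T\ge N$, and $\eta$ is sufficiently small.

Thus the learner has seen at least $4p\log p$ samples in total, and $p$ may be any fixed power of $n$ above the first, or proportional to $n$. The constants $c,C>0$ depend only on $(\sigma,B,\kappa)$. Limits refer to $\eta\to0$.

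**Performance evaluation.** An observer must decide between two known task sequences $(w_t^*)$ and $(\tilde w_t^*)$. The observer sees the final weights and the inputs $X_{\mathcal I}=(X_t)_{t\in\mathcal I}$ of a fixed set $\mathcal I$ of tasks, but no labels. We call these tasks *disclosed* and the others *hidden*. The *advantage* is
$$\mathrm{Adv}_{\mathcal I}=\mathrm{TV}\big((w_T,X_{\mathcal I}),(\tilde w_T,X_{\mathcal I})\big),$$
where TV denotes the total variation distance between the laws. It equals the largest difference between the true and false positive rates of any test.

## 4 Main Results and Interpretations

Suppose first that the sequences differ only in task $i=T-k$, by $\delta=\tilde w_i^*-w_i^*\ne0$. We call this a *replacement at age $k$*. Let $m$ be the number of disclosed tasks after task $i$, and define
$$n_{\mathcal I}=\begin{cases}n,& i\in\mathcal I,\\ n^2/p,& i\notin\mathcal I,\end{cases}\qquad\qquad \Lambda^2=n_{\mathcal I}\,r^{2k-m}\,\|\delta\|^2 .$$

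**Theorem 4.1.** *For every replacement and every $\mathcal I$,*
$$1-\frac{C}{\Lambda^2}-C\eta\ \le\ \mathrm{Adv}_{\mathcal I}\ \le\ C\Lambda\sqrt{1+k\varepsilon}+\frac Cp .$$

The proof is in Appendix B.1. Since $(2k-m)\log(1/r)\ge k\varepsilon$, the factor $\sqrt{1+k\varepsilon}$ does not affect the leading-order location of the transition.

**Corollary 4.2.** *Let $\|\delta\|$ be bounded away from zero, and fix $\xi\in(0,1)$. If $n_{\mathcal I}\to\infty$, then*
$$\mathrm{Adv}_{\mathcal I}\to\begin{cases}1,&(2k-m)\log(1/r)\le(1-\xi)\log n_{\mathcal I},\\ 0,&(2k-m)\log(1/r)\ge(1+\xi)\log n_{\mathcal I}.\end{cases}$$
*If $n_{\mathcal I}\to0$, the advantage tends to zero at every age.*

In particular, four natural observers have the following erasure ages.

| | Later inputs hidden | Later inputs disclosed |
|---|---|---|
| Inputs of task $i$ hidden | $\dfrac{\log(n^2/p)}{2\log(1/r)}$ | $\dfrac{\log(n^2/p)}{\log(1/r)}$ |
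| Inputs of task $i$ disclosed | $\dfrac{\log n}{2\log(1/r)}$ | $\dfrac{\log n}{\log(1/r)}$ |

To resolve the transition itself, we need the distribution of $w_T$. A *probe* is a function
$$f(w)=\langle a,w\rangle+\alpha\|w\|^2 .$$
For $\alpha\neq0$, it is an affine function of the test error $\|w-w^\circ\|^2$ on the synthetic task $w^\circ=-a/(2\alpha)$. Starting from $\mu_0=0$ and $v_0=0$, set
$$e_t=w_t^*-\mu_{t-1},\qquad \mu_t=\mu_{t-1}+\varepsilon e_t,\qquad v_t=rv_{t-1}+\varepsilon s+r\varepsilon\|e_t\|^2. \tag{2}$$
In this notation, the expectation formula of [1] reads
$$\mathbb Ef(w_T)=f(\mu_T)+\alpha v_T=\sum_{t=1}^T\varepsilon r^{T-t}\big(f(w_t^*)+\alpha s\big).$$
Let $\ell_t(f)=f(w_t^*)-f(\mu_{t-1})+\alpha(s-v_{t-1})$, and define the quadratic form
$$
\begin{aligned}
V_T(f)={}&\underbrace{v_T\|\nabla f(\mu_T)\|^2+2\alpha^2v_T^2}_{\text{Term V1}}\\
&+\underbrace{r\varepsilon\sum_{t=1}^Tr^{2(T-t)}\Big[2\ell_t(f)^2-\langle e_t,\nabla f(\mu_t)\rangle^2-2r\varepsilon\alpha^2\|e_t\|^4\Big]}_{\text{Term V2}}
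+\underbrace{\frac{2\alpha^2s^2\varepsilon(1-r^{2T})}{r(1+r)}}_{\text{Term V3}} .
\end{aligned}\tag{3}
$$
Term V1 is what an isotropic Gaussian would give. Term V2 records the changes between tasks. Term V3 comes from fluctuations of the inverse Gram matrices.

**Theorem 4.3.** *We have $V_T(f)\asymp\|a\|^2+\alpha^2$. Let $\mathcal E$ be a subspace of dimension at most $2N$ containing the last $N$ ground truths, and let $\Pi$ project onto it. Let $(Y,Y_0)$ be the Gaussian vector in $\mathcal E\times\mathbb R$ such that*
$$\langle a,Y\rangle+\alpha Y_0\sim\mathcal N\big(f(\mu_T)+\alpha v_T,\ V_T(f)/p\big)\qquad(a\in\mathcal E,\ \alpha\in\mathbb R).$$
*Let $\Theta$ be independent of it and uniform on the unit sphere of $\mathcal E^\perp$. Then*
$$\mathrm{TV}\big((\Pi w_T,\|w_T\|^2),(Y,Y_0)\big)\le C\eta,\qquad 
\mathrm{TV}\Big(w_T,\ Y+\sqrt{(Y_0-\|Y\|^2)_+}\;\Theta\Big)\le C\eta .$$

For example, the generalization error $G_T=\frac1T\sum_t\|w_T-w_t^*\|^2$ of [1] is a probe $f$ plus a constant. Its law is therefore within $C\eta$ of $\mathcal N(\mathbb EG_T,V_T(f)/p)$.

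Let $\Psi(x)=2\Phi(x/2)-1$, where $\Phi$ is the standard normal distribution function. For two arbitrary sequences, put
$$\Delta=\sqrt p\,\max_{f\ne0}\frac{\sum_t\varepsilon r^{T-t}\big(f(\tilde w_t^*)-f(w_t^*)\big)}{\sqrt{V_T(f)}},\qquad 
\omega=\sum_t\varepsilon r^{T-t}\|\tilde w_t^*-w_t^*\|.$$

**Theorem 4.4.** *We have*
$$|\mathrm{Adv}_\emptyset-\Psi(\Delta)|\le C(\eta+\omega).$$
*For a replacement, the error is at most $C\eta$. For an exchange of two tasks, it is at most $C\sqrt\eta$. In each case, thresholding one probe is optimal up to the same error.*

The remaining proofs are in Appendices B.2–B.5. Two special cases give simple formulas.

**Corollary 4.5.** *For a replacement at age $k$,*
$$\mathrm{Adv}_\emptyset=\Psi\big(Jnr^k/\sqrt p\big)+o(1)$$
*in each of the following cases.*

1. *All $w_t^*$ are equal. Then $J^2=q+\dfrac{r(1+r)}{2(1+r^2)}q^2$, where $q=\|\delta\|^2/s$.*
2. *The last $N$ ground truths and $\tilde w_i^*$ are orthonormal. Then $J^2=\dfrac{2}{s+2r/(1+r)}$.*

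For comparison, we also give the transition when every input is known.

**Proposition 4.6.** *If all tasks are disclosed and $n/p\to0$, a replacement at age $k$ has advantage $\Psi\big(\sqrt{nr^k}\,\|\delta\|/\sigma\big)+o(1)$.*

### 4.1 The impact of overparameterization

**1) Memory in the weights alone peaks at $p\asymp n^2$.** Consider case 1 of Corollary 4.5 with $\|\delta\|$ fixed. Fix $\Delta_0>0$ and count the ages at which the advantage is at least $\Psi(\Delta_0)$. If $p/n^2\to x\in(0,\infty)$, the count is
$$n\Big(\frac x2\log_+\frac{J^2}{x\Delta_0^2}+o(1)\Big),\qquad J^2=\frac{\|\delta\|^2}{\sigma^2}+\frac{\|\delta\|^4}{2\sigma^4}.$$
It is $o(n)$ for $p\ll n^2$ and eventually zero for $p\gg n^2$. The maximum occurs at $x=J^2/(e\Delta_0^2)$.

**2) With disclosed inputs, memory keeps growing.** By Proposition 4.6, the corresponding count is $(1+o(1))\frac pn\log n$. For $p\gg n^2$, the model thus retains evidence of many tasks, although none of them can be individually detected without inputs.

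### 4.2 The impact of task similarity

**Dissimilar tasks conceal one another when inputs are hidden.** As $\sigma$ decreases, $J$ diverges in case 1 of Corollary 4.5 but stays bounded in case 2. If all inputs are disclosed, the other ground truths add only a known shift in (1), so they have no effect on the advantage.

In case 1, the best linear probe gives only $J^2=q$. The second term comes from the norm of the error, and it dominates when the replacement is far from the other tasks.

### 4.3 The impact of task ordering

**The order of tasks can be erased while their identities remain detectable.** Exchange the tasks of ages $k$ and $k+j$. Theorem 4.4 applies with
$$\Delta\asymp\frac n{\sqrt p}\,r^k(1-r^j)\,\|w_{T-k}^*-w_{T-k-j}^*\|.$$
For adjacent tasks at distance of order one, this is $n^2p^{-3/2}r^k$. When $n^{4/3}\ll p\ll n^2$, the weights reveal a replacement of either of the last two tasks, but not which of the two came first.

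## 5 Implications on Auditing CL

An audit that sees only the weights can correctly report that a task is undetectable, while a party holding the later *unlabeled* inputs detects it almost perfectly. Corollary 4.2 shows that this persists until twice the erasure age. A claim that a task has been forgotten must therefore specify which inputs remain available.

Our guarantees average over the data, so they are not differential privacy guarantees. The proofs use isotropic Gaussian inputs and positive label noise, and we make no claim about deep networks.

## 6 Conclusions

We determined when overparameterized continual linear regression erases an old task, for every pattern of disclosed task inputs. We also found the law of the final weights and an asymptotically optimal test based on them. The exact shape of the transition under partial disclosure remains open, as does the noiseless case.

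## Appendix A: Useful Lemmas

Besides standard chi-square tail bounds, we use two known facts. Here $W_2$ is the quadratic Wasserstein distance.

- The laws $\chi_j^2$ and $\mathcal N(j,2j)$ are within $C/\sqrt j$ in total variation, and within $C$ in $W_2$ (for the latter, see [14]).
- All singular values of $X_t$ lie within $\sqrt n+x$ of $\sqrt p$ with probability at least $1-2e^{-x^2/2}$ [15].

**Lemma A.1.** *If $K\succeq\lambda I$, then*
$$\mathrm{TV}\big(\mathcal N(\mu,K),\mathcal N(\mu',K')\big)\le C\big(\|\mu-\mu'\|/\sqrt\lambda+\|K-K'\|_F/\lambda\big).$$
*In particular, adding an independent Gaussian of covariance at least $cI/p$ to coupled vectors $U,U'$ gives laws within $C\sqrt p\,\mathbb E\|U-U'\|$.*

*Proof.* We may assume $\|K-K'\|_F\le\lambda/2$. Apply Pinsker's inequality to the Gaussian relative entropy. For the second claim, condition on $(U,U')$. ∎

**Lemma A.2.** *(a) Jointly with $P_t$, the noise term in (1) is distributed as $\sqrt{S_t/p}\,P_tg_t$. Here $S_t=p\sigma^2/\chi^2_{p-n+1}$, $g_t\sim\mathcal N(0,I_p)$ and $P_t$ are independent.*

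*(b) Fix $x,u$, and put $D=u-x$ and $x_+=Q_tx+P_tu$. Then*
$$x_+=x+bD+\beta\|D\|\theta,\qquad \beta=\sqrt{b(1-b)},$$
*where $b\sim\mathrm{Beta}(\frac n2,\frac{p-n}2)$ and $\theta$ is an independent uniform unit vector in $D^\perp$. For every probe,*
$$f(x_+)=(1-b)f(x)+bf(u)+\beta\|D\|\langle\theta,\nabla f(u)\rangle. \tag{4}$$

*(c) We have $\mathbb Eb=\varepsilon$, $\operatorname{Var}b=\frac{2r\varepsilon}{p+2}$, $\mathbb E\beta^2=\frac{r\varepsilon p}{p+2}$, and $W_2\big(b,\mathcal N(\varepsilon,2r\varepsilon/p)\big)\le C/p$.*

*Proof.* (a) Write $X_t=U(X_t^\top X_t)^{1/2}$, where the frame $U$ is uniform and independent of $X_t^\top X_t$. The vector $(X_t^\top X_t)^{-1/2}z_t$ is rotation invariant. By the inverse-Wishart identity, its squared norm is distributed as $\sigma^2\chi_n^2/\chi^2_{p-n+1}$, with independent numerator and denominator. This is the stated law.

(b) Use $\|P_tD\|^2=\langle D,P_tD\rangle=b\|D\|^2$ and invariance under rotations fixing $D$. Expanding $\|x_+\|^2$, with $\langle\theta,x\rangle=\langle\theta,u\rangle$, gives (4).

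(c) The moments are standard. Write $b=A/(A+A')$ with independent $A\sim\chi^2_n$ and $A'\sim\chi^2_{p-n}$. Since $b$ is independent of $A+A'$, the variable $b-\varepsilon$ is within $C/p$ in $L^2$ of
$$(b-\varepsilon)(A+A')/p=(rA-\varepsilon A')/p.$$
Now couple $A$ and $A'$ to Gaussians. ∎

We next discard the remote past and split off Gaussian noise. Relabel the last $N$ tasks as $1,\dots,N$, and call them the *window*. Define the conditional noise covariance
$$M_t=\sigma^2X_t(X_t^\top X_t)^{-2}X_t^\top\quad(t\in\mathcal I),\qquad M_t=S_tP_t/p\quad(t\notin\mathcal I).$$
Put $\tau=\sigma^2/27$ and $C_0=4\sigma^2/(1-\sqrt\kappa)^2$. Clip the nonzero eigenvalues of $pM_t$, and hence $S_t$, to $[3\tau,C_0]$. Clipping changes nothing outside an event of probability $CNe^{-cp}$.

For $j\in\{0,1,2\}$, let $x_0^{(j)}\sim\mathcal N(0,(3-j)\tau I/p)$ and
$$x_t^{(j)}=Q_tx_{t-1}^{(j)}+P_tw_t^*+\zeta_t,\qquad \zeta_t\sim\mathcal N(0,M_t-j\tau P_t/p),$$
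with conditionally independent noises. A hidden step has the form of Lemma A.2(b), with
$$u_t=w_t^*+\sqrt{(S_t-j\tau)/p}\;g_t .$$

**Lemma A.3.** *(a) For $j\in\{0,1\}$, given $X_{\mathcal I}$ and all $(P_l,M_l)$, the vector $x_t^{(j)}$ has the law of $x_t^{(j+1)}+\sqrt{\tau/p}\,g$, where $g$ is an independent standard Gaussian.*

*(b) $\mathrm{TV}\big((w_T,X_{\mathcal I}),(x_N^{(0)},X_{\mathcal I})\big)\le C/p$.*

*(c) For a constant $R$, all $\|x_t^{(j)}\|$ and $\|u_t\|$ are at most $R$ with probability at least $1-p^{-100}$. For each fixed $q$, their maximum has $L^q$ norm $O(p)$.*

*Proof.* (a) Both sides are conditionally Gaussian with the same mean. The covariances of $x_t^{(j)}$ and $x_t^{(j+1)}$ differ by $\tau I/p$. This follows by induction from $Q_tIQ_t+P_t=I$.

(b) Let $A=Q_N\cdots Q_1$, and let $w_-$ be the true iterate entering the window. Condition on the data before the window, on $X_{\mathcal I}$ and on all $(P_t,M_t)$. When no clipping occurs, the two laws are Gaussian. Their means differ by $Aw_-$, and their covariances differ by $3\tau AA^\top/p$. By (a), the second covariance is at least $\tau I/p$. Lemma A.1 bounds the averaged distance by
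$$C\,\mathbb E\big(\sqrt p\|Aw_-\|+\operatorname{tr}AA^\top\big)\le C\big(\sqrt{pr^N}+pr^N\big)\le C/p,$$
where we used $\mathbb E\|w_-\|^2\le B^2+s$ and $r^N\le p^{-4}$.

(c) We have $\|x_t\|^2=\|Q_tx_{t-1}\|^2+\|P_tw_t^*+\zeta_t\|^2$. With probability at least $1-Ce^{-cn}$, this is at most $(1-\varepsilon/2)\|x_{t-1}\|^2+C\varepsilon$. Gaussian tails bound $x_0$ and $u_t$. A union bound applies because $n=\eta^{-2}\log^2p$. For the moments, use $\|x_t\|^2\le\|x_0\|^2+\sum_l\|P_lw_l^*+\zeta_l\|^2$. ∎

By (c) and Cauchy–Schwarz, the exceptional event contributes $O(p^{-10})$ to each moment used below. In those estimates we treat $x_t$ and $u_t$ as bounded.

## Appendix B: Proofs

### B.1 Proof of Theorem 4.1

By Lemma A.3(b), it suffices to compare $x_N^{(0)}$ and $\tilde x_N^{(0)}$. If $k\ge N$, the two window processes have the same law and $\Lambda=O(p^{-3/2})$, so both bounds hold. Otherwise, the replaced task has window index $i=N-k$.

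**(1) Lower bound.** Write $x_t=x_t^{(0)}$ and $\nu=\mathbb E[\tilde x_N-x_N\mid X_{\mathcal I}]$. To obtain $\nu$, first multiply $\delta$ by $P_i$ if task $i$ is disclosed, or by $\varepsilon$ if it is hidden. Then multiply by $Q_t$ for each later disclosed task and by $r$ for each later hidden task.

Each projection multiplies the squared norm by an independent Beta variable. Hence $p\|\nu\|^2$ has mean $\Lambda^2$ and relative variance at most
$$(1+2/n)(1+C\varepsilon/p)^N-1\le C\eta^2 .$$
So $p\|\nu\|^2\ge\Lambda^2/2$ with probability at least $1-C\eta^2$.

By Lemma A.3(c) and Markov's inequality, $\mathbb E[\|x_t\|^2\mid X_{\mathcal I}]\le C$ for all $t$ with probability at least $1-C/p$. On this event, consider $\Sigma_t=\operatorname{Cov}(x_t\mid X_{\mathcal I})$.

- A disclosed step gives $\Sigma_t=Q_t\Sigma_{t-1}Q_t+M_t$. The two terms act on orthogonal subspaces, so $\|\Sigma_t\|\le\max(\|\Sigma_{t-1}\|,C_0/p)$.
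- For a hidden step, (4) with a linear probe gives $\|\Sigma_t\|\le r^2\|\Sigma_{t-1}\|+C\varepsilon/p$.

Thus $\|\Sigma_N\|\le C/p$ under both sequences. Threshold $\langle\nu,x_N\rangle$ halfway between its two conditional means. By Chebyshev's inequality, both error probabilities are at most $C/(p\|\nu\|^2)$. This proves the lower bound.

**(2) Upper bound: coupling the replaced task.** Now write $x_t=x_t^{(1)}$. We couple the two processes with common disclosed inputs, and put $\delta_t=\tilde x_t-x_t$. We first arrange that
$$p\,\mathbb E\|\delta_i\|^2\le Cn_{\mathcal I}\|\delta\|^2. \tag{5}$$
If $i\in\mathcal I$, common randomness gives $\delta_i=P_i\delta$, which suffices.

If $i\notin\mathcal I$, Lemmas A.2(b) and A.3(a) represent $x_i$ as
$$x_{i-1}^{(2)}+bD+\beta\|D\|\theta+\sqrt{\tau/p}\,g .$$
The same representation holds for $\tilde x_i$, with the same $x_{i-1}^{(2)}$ and with $\tilde D=D+\delta$. Given $x_{i-1}^{(2)}$, $D$ and $b$, we pass from one law to the other in three moves.

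- Replacing $bD$ by $b\tilde D$ has mean square cost at most $3\varepsilon^2\|\delta\|^2$.
- Let $O$ be the planar rotation taking $D/\|D\|$ to $\tilde D/\|\tilde D\|$. Replacing $\theta$ by $O\theta$ costs at most $4\varepsilon\|\delta\|^2/(p-1)\le8\varepsilon^2\|\delta\|^2$.
- It remains to replace the length $\lambda=\beta\|D\|$ by $\tilde\lambda=\beta\|\tilde D\|$.

For the third move, let $\gamma$ be the projection of $\sqrt{\tau/p}\,g$ onto $\tilde D^\perp$. Both $\lambda O\theta+\gamma$ and $\tilde\lambda O\theta+\gamma$ are rotation invariant in that hyperplane. We give them a common uniform direction and couple only their norms. For a fixed unit vector $e$ in the hyperplane,
$$\big|\|\lambda e+\gamma\|-\|\tilde\lambda e+\gamma\|\big|\le\frac{|\lambda-\tilde\lambda|\,\big(\lambda+\tilde\lambda+2|\langle\gamma,e\rangle|\big)}{2\|\gamma-\langle\gamma,e\rangle e\|}.$$
The mean square of the right side is at most $C\|\delta\|^2\,\mathbb E(\beta^4+\beta^2/p)\le C\varepsilon^2\|\delta\|^2$. The triangle inequality for $W_2$ now gives (5).

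**(3) Upper bound: coupling the later tasks.** At a disclosed step, use common randomness, so that $\delta_{t+1}=Q_{t+1}\delta_t$.

At a hidden step, use common $u$ and $b$. Put $D=u-x_t$ and $\tilde D=u-\tilde x_t$, and take $\tilde\theta=O\theta$ with $O$ as above. Then
$$\delta_{t+1}=(1-b)\delta_t+\beta W\theta,\qquad W=\|\tilde D\|O-\|D\|I .$$
On the plane of rotation, $W$ scales lengths by $\|D-\tilde D\|=\|\delta_t\|$. On the complement, it is multiplication by $\|\tilde D\|-\|D\|$. Therefore $\|W\|\le\|\delta_t\|$, and
$$\mathbb E_{b,\theta}\|\delta_{t+1}\|^2\le(r^2+C\varepsilon/p)\|\delta_t\|^2+\varepsilon\big(\|\tilde D\|-\|D\|\big)^2. \tag{6}$$

To control the last term, define
$$h_t(y)=\|\tilde x_t-y\|^2-\|x_t-y\|^2=\langle\delta_t,x_t+\tilde x_t-2y\rangle .$$
By orthogonality in the disclosed case, and by (4) in the hidden case,
$$h_{t+1}(y)=\begin{cases}\langle Q_{t+1}\delta_t,\ x_t+\tilde x_t-2y\rangle,&t+1\in\mathcal I,\\ (1-b)h_t(y)+2\beta\langle W\theta,u-y\rangle,&t+1\notin\mathcal I.\end{cases}$$
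In both cases, the conditional mean is $rh_t(y)$. Let $\rho$ be the first time $t\ge i$ at which either iterate has norm above $R$. On $\{\rho>t\}$, the conditional variance is at most $C\varepsilon(1+\|y\|^2)\|\delta_t\|^2/p$. Put
$$d_t=\mathbb E\big[\|\delta_t\|^2;\rho>t\big],\qquad H_t=\sup_y\frac{\mathbb E[h_t(y)^2;\rho>t]}{1+\|y\|^2}.$$
The martingale $r^{-t}h_t(y)\mathbf 1_{\{\rho>i\}}$, stopped at $\rho$, has orthogonal increments. Hence
$$H_t\le Cr^{2(t-i)}d_i+\frac{C\varepsilon}p\sum_{l=i}^{t-1}r^{2(t-l)}d_l . \tag{7}$$

At a hidden step, $u$ is independent of the past. Its Gaussian noise ensures $\|D\|\ge\sqrt\tau$ with conditional probability at least $1-e^{-cp}$. On that event, $\big|\|\tilde D\|-\|D\|\big|\le|h_t(u)|/\sqrt\tau$. Off that event, the same difference is at most $\|\delta_t\|$. Together with (6), this gives
$$d_{t+1}\le\begin{cases}r\,d_t,&t+1\in\mathcal I,\\(r^2+C\varepsilon/p)\,d_t+C\varepsilon H_t,&t+1\notin\mathcal I.\end{cases} \tag{8}$$

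Let $\pi_t$ be the product, over steps $i+1,\dots,t$, of $r$ for disclosed steps and $r^2$ for hidden ones. Set $U_t=\max_{i\le l\le t}d_l/\pi_l$. Since $r^{2(t-l)}\le\pi_t/\pi_l$, (7) and (8) imply
$$U_{t+1}\le\big(1+C\varepsilon^2N/p\big)U_t+C\varepsilon d_i .$$
As $(\varepsilon N)^2/p\le C\eta^2$, we obtain $d_N\le C(1+k\varepsilon)r^{2k-m}d_i$. By (5), $pd_N\le C(1+k\varepsilon)\Lambda^2$.

Finally, add the independent Gaussian of Lemma A.3(a) to pass from $x^{(1)}$ to $x^{(0)}$. Lemma A.1, applied conditionally on the coupled pair and $X_{\mathcal I}$, gives
$$\mathrm{Adv}_{\mathcal I}\le C\sqrt{pd_N}+\mathbb P(\rho\le N)+C/p .$$
Lemma A.3(c) completes the proof. ∎

### B.2 Proof of Theorem 4.3

Take $\mathcal I=\emptyset$. Put $d=\dim\mathcal E$, $\phi(w)=(\Pi w,\|w\|^2)$ and $\eta_0=\sqrt{N/p}\le C\eta/\sqrt{\log p}$. We identify probes having $a\in\mathcal E$ with vectors $(a,\alpha)$, and quadratic forms in $f$ with matrices. Write
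$$\Gamma_{\mu,v}(f)=v\|\nabla f(\mu)\|^2+2\alpha^2v^2 .$$

By Lemma A.3(b), we may study $x_N^{(0)}$. Its law is invariant under rotations fixing $\mathcal E$ pointwise, so the second total variation bound follows from the first.

We evaluate (2) and (3) on the window, with $\mu_0=0$, $v_0=3\tau$, and $s$ equal to the mean of the clipped $S_t$. The pair $(\mu_t,v_t+\|\mu_t\|^2)$ follows a linear recursion with factor $r$, so this changes it by $O(r^t+e^{-cp})$. The final mean changes by $O(p^{-4})$, and so does $V$ in operator norm. We show below that $V_N\succeq cI$, so these changes are negligible by Lemma A.1.

Write $x_t=x_t^{(1)}$. It has mean $\mu_t$ and total variance $v_t^\circ=v_t-\tau\ge2\tau$. The vector $u_t$ has total variance $s^\circ=s-\tau\ge2\tau$. In vector form, $\ell_t=\mathbb E\phi(u_t)-\mathbb E\phi(x_{t-1})$.

**(1) Concentration.** Let $D_t=u_t-x_{t-1}$, and define $L_ty=\|D_t\|(\Pi y,2\langle u_t,y\rangle)$ for $y\in D_t^\perp$. Identity (4) becomes
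$$
\begin{aligned}
\phi(x_t)={}&r\phi(x_{t-1})+\varepsilon\mathbb E\phi(u_t)\\
&+\underbrace{\varepsilon\big(\phi(u_t)-\mathbb E\phi(u_t)\big)}_{(a)}+\underbrace{(b_t-\varepsilon)\big(\phi(u_t)-\phi(x_{t-1})\big)}_{(b)}+\underbrace{\beta_tL_t\theta_t}_{(c)} .
\end{aligned}\tag{9}
$$
The marked terms are martingale differences. Each has variance at most $C\varepsilon/p$ in every fixed unit direction, where for (a) we use $\operatorname{Var}S_t\le C/p$. Hence every unit probe of $x_t$ has variance at most $C/p$, and
$$\mathbb E\|\phi(x_t)-\mathbb E\phi(x_t)\|^2\le C\eta_0^2. \tag{10}$$
The same bounds hold for $u_t$. By independence, $\operatorname{Var}\langle u_t,x_{t-1}\rangle\le C/p$ as well.

**(2) Linearization.** We replace the three terms in (9), each with mean square error at most $C\varepsilon\eta_0^2/p$.

*Term (a).* Up to a vector error of $L^2$ norm $C\sqrt N/p$, the vector $\phi(u_t)-\mathbb E\phi(u_t)$ acts on probes as
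$$\sqrt{s^\circ/p}\,\langle\nabla f(w_t^*),\Pi g_t\rangle+\alpha s^\circ\,\frac{\|(I-\Pi)g_t\|^2-(p-d)}p+\alpha(S_t-s).$$
These three summands are independent. Expanding the reciprocal in $S_t$ to first order leaves an $L^2$ remainder $O(1/p)$. Couple the two chi-square variables to Gaussians. This gives a centered Gaussian $\gamma_t$, independent of the past, with covariance
$$\big(\Gamma_{w_t^*,s^\circ}+2\alpha^2s^2/r\big)/p$$
and within $C\eta_0/\sqrt p$ of $\phi(u_t)-\mathbb E\phi(u_t)$ in $L^2$. In the same way, couple $\phi(x_0)-\mathbb E\phi(x_0)$ to a centered Gaussian $\gamma_0$ with covariance $\Gamma_{0,v_0^\circ}/p$.

*Term (b).* Replace it by $(b_t-\varepsilon)\ell_t$. The error bound follows from (10) and the independence of $b_t$.

*Term (c).* The matrix $\Omega_t=L_tL_t^\top$ is the form
$$\Omega_t(f)=\|D_t\|^2\|\nabla f(u_t)\|^2-\langle D_t,\nabla f(u_t)\rangle^2 .$$
It is a polynomial in $\|D_t\|^2$, $\|u_t\|^2$, $\langle D_t,u_t\rangle$, $\Pi D_t$ and $\Pi u_t$. Replace these five quantities by their means. With $G=\nabla f(w_t^*)$, the result is
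$$\bar\Omega_t(f)=\big(\|e_t\|^2+s^\circ+v_{t-1}^\circ\big)\big(\|G\|^2+4\alpha^2s^\circ\big)-\big(\langle e_t,G\rangle+2\alpha s^\circ\big)^2 .$$
Cauchy–Schwarz gives $\bar\Omega_t(f)\ge v_{t-1}^\circ(\|G\|^2+4\alpha^2s^\circ)$, so $cI\preceq\bar\Omega_t\preceq CI$.

By step (1), the three scalars fluctuate by $O(p^{-1/2})$ and the two vectors by $O(\eta_0)$ in $L^2$. The only term of $\Omega_t$ with unbounded rank is $\|D_t\|^2I_{\mathcal E}$. Hence
$$\mathbb E\|\Omega_t-\bar\Omega_t\|_F^2\le C\eta_0^2 .$$
The same bound holds for $F=\Omega_t^{1/2}-\bar\Omega_t^{1/2}$. Indeed, $\Omega_t-\bar\Omega_t=\Omega_t^{1/2}F+F\bar\Omega_t^{1/2}$, and pairing this identity with $F$ gives $\|F\|_F\le C\|\Omega_t-\bar\Omega_t\|_F$.

Write $\theta_t=g_t'/\|g_t'\|$, with $g_t'$ standard Gaussian in $D_t^\perp$. Replacing $L_t\theta_t$ by $L_tg_t'/\sqrt p$ costs at most $C\,\mathbb E\operatorname{tr}\Omega_t/p^2\le C\eta_0^2/p$ in mean square. We can represent $L_tg_t'=\Omega_t^{1/2}\xi_t$, with $\xi_t$ standard Gaussian and independent of the past and of $(u_t,\gamma_t,b_t)$. Term (c) can therefore be replaced by $\beta_t\bar\Omega_t^{1/2}\xi_t/\sqrt p$.

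All the replacement errors are martingale differences, and $\sum_tr^{2(N-t)}\le1/\varepsilon$. It follows that $\phi(x_N)-\mathbb E\phi(x_N)$ is within $C\eta_0/\sqrt p$ in $L^2$ of
$$\Xi=r^N\gamma_0+\sum_{t=1}^Nr^{N-t}\Big(\varepsilon\gamma_t+(b_t-\varepsilon)\ell_t+\beta_t\bar\Omega_t^{1/2}\xi_t/\sqrt p\Big), \tag{11}$$
in which all the $\gamma_t$, $b_t$ and $\xi_t$ are independent.

**(3) Passing to total variation.** By Lemma A.3(a), $x_N^{(0)}$ has the law of $x_N+\sqrt{\tau/p}\,g$. We have
$$\phi\big(x_N+\sqrt{\tau/p}\,g\big)=\phi(x_N)+\Big(\sqrt{\tau/p}\,\Pi g,\ \ 2\sqrt{\tau/p}\,\langle x_N,g\rangle+\tau\|g\|^2/p\Big).$$
Condition on $x_N$ and on the projection $g_\parallel$ of $g$ onto $\mathcal E+\mathbb Rx_N$, a space of dimension $d'\le d+1$. Then $\|g\|^2=\|g_\parallel\|^2+\chi^2_{p-d'}$. Its total variation distance from $\mathcal N(p,2p)$ is at most
$$C\big(1+\big|\|g_\parallel\|^2-d'\big|\big)/\sqrt p+Cd'/p,$$
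which has expectation $O(\eta_0)$. We may thus replace $\|g\|^2$ by an independent $\mathcal N(p,2p)$ variable.

Given $x_N$, the increment is now Gaussian with mean $(0,\tau)$ and covariance $\Gamma_{x_N,\tau}/p$. Only the last row and column of this matrix are random, and they are affine in $\phi(x_N)$. Moreover,
$$\bar\Gamma:=\mathbb E\Gamma_{x_N,\tau}=\Gamma_{\mu_N,v_N}-\Gamma_{\mu_N,v_N^\circ}\succeq cI .$$
By (10) and Lemma A.1, replacing the covariance by $\bar\Gamma/p$ costs $O(\eta_0)$. The increment is then independent of $x_N$, so step (2) and Lemma A.1 yield
$$\mathrm{TV}\big(\phi(x_N^{(0)}),\ \mathbb E\phi(x_N^{(0)})+\Xi+\gamma_*\big)\le C\eta_0,$$
where $\gamma_*\sim\mathcal N(0,\bar\Gamma/p)$ is independent of $\Xi$.

Given $(b_t)$, the vector $\Xi+\gamma_*$ is Gaussian with covariance at least $cI/p$. We have $\operatorname{Var}\beta_t^2\le2\varepsilon/p$, $|\mathbb E\beta_t^2-r\varepsilon|\le2\varepsilon/p$ and $\|\bar\Omega_t\|_F^2\le CN$. By independence,
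$$\mathbb E\Big\|\sum_tr^{2(N-t)}(\beta_t^2-r\varepsilon)\bar\Omega_t\Big\|_F^2\le C\eta_0^2 .$$
Replacing every $\beta_t$ in (11) by $\sqrt{r\varepsilon}$ therefore costs $O(\eta_0)$ in total variation.

Finally, use Lemma A.2(c) to replace the $b_t-\varepsilon$ by independent $\mathcal N(0,2r\varepsilon/p)$ variables. The total $L^2$ error is at most $C/(p\sqrt\varepsilon)$, which costs $C/\sqrt n$ in total variation.

**(4) The covariance.** The resulting vector is Gaussian with the required mean. Its covariance, multiplied by $p$, is
$$\bar\Gamma+r^{2N}\Gamma_{0,v_0^\circ}+\sum_tr^{2(N-t)}\Big[\varepsilon^2\Gamma_{w_t^*,s^\circ}+\frac{2\varepsilon^2\alpha^2s^2}r+2r\varepsilon\,\ell_t(f)^2+r\varepsilon\bar\Omega_t\Big]. \tag{12}$$
This form lies between $cI$ and $CI$.

Put $H=\nabla f(\mu_t)$, so that $\nabla f(w_t^*)=H+2\alpha re_t$ and $\nabla f(\mu_{t-1})=H-2\alpha\varepsilon e_t$. Expand, using $v_t^\circ=rv_{t-1}^\circ+\varepsilon s^\circ+r\varepsilon\|e_t\|^2$. The terms in $\alpha\langle H,e_t\rangle$ cancel, leaving
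$$r^2\Gamma_{\mu_{t-1},v_{t-1}^\circ}+\varepsilon^2\Gamma_{w_t^*,s^\circ}+r\varepsilon\bar\Omega_t=\Gamma_{\mu_t,v_t^\circ}-r\varepsilon\langle e_t,H\rangle^2-2r^2\varepsilon^2\alpha^2\|e_t\|^4 .$$
Thus (12) telescopes to $V_N$. Every vector $a$ belongs to some admissible $\mathcal E$, so the two-sided bound on $V_T$ holds for all probes. ∎

### B.3 Proof of Theorem 4.4

Let $\mathcal E$ be the span of the last $N$ ground truths of both sequences. Use the window quantities of B.2, which changes $\Delta$ by $O(p^{-3})$. A component of $a$ orthogonal to $\mathcal E$ increases $V_N(f)$ and leaves the numerator of $\Delta$ unchanged. So the maximum is attained with $a\in\mathcal E$.

The two bounds of Theorem 4.3, together with data processing, show that $\mathrm{Adv}_\emptyset$ is within $C\eta$ of the distance between the two Gaussian laws on $\mathcal E\times\mathbb R$. Let their covariances be $K/p$ and $\tilde K/p$. Their means differ by
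$$\nu=\sum_t\varepsilon r^{N-t}\big(\phi(\tilde w_t^*)-\phi(w_t^*)\big),\qquad\text{and}\qquad \Delta^2=p\,\nu^\top K^{-1}\nu\asymp p\|\nu\|^2 .$$

If $\Delta>C_1\sqrt{\log p}$ for a large constant $C_1$, threshold the probe $K^{-1}\nu$ at the midpoint of its means. Both Gaussian error probabilities are at most $1/p$, and $\Psi(\Delta)\ge1-1/p$. All claims follow in this case.

Suppose that $\Delta\le C_1\sqrt{\log p}$. We compare the covariances in Frobenius norm.

- Term V1 changes by at most $C\sqrt N\|\nu\|\le C\eta_0\Delta\le C\eta$.
- Each bracket in Term V2 has rank at most three and is Lipschitz in $(w_t^*,\mu_{t-1},v_{t-1})$. The last two arguments change by at most $C\omega r^{-(N-t)}$. Summing, Term V2 changes by at most $C\omega$.
- Term V3 is unchanged.

By Lemma A.1, we may replace $\tilde K$ by $K$ at cost $C(\eta+\omega)$. The distance is then exactly $\Psi(\Delta)$, and the same midpoint test attains it.

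For a replacement, $\omega\le\|\nu\|\le C\sqrt{\log p/p}\le C\eta$. For an exchange, $\omega\le C\varepsilon$ and $\|\nu\|\ge\varepsilon\omega/2$, so $\omega^2\le C\|\nu\|\le C\eta$. Tasks outside the window alter these inequalities only by $O(p^{-4})$. ∎

### B.4 Proof of Corollary 4.5

(1) Here $e_t$ and $s-v_t$ are $O(r^t)$, so Term V2 is $O(T\varepsilon r^{2T})=o(1)$ on unit probes. With $G=\nabla f(w_i^*)$,
$$V_T(f)=(1+o(1))\Big(s\|G\|^2+\frac{2(1+r^2)}{r(1+r)}\alpha^2s^2\Big).$$
Also, $f(\tilde w_i^*)-f(w_i^*)=\langle G,\delta\rangle+\alpha\|\delta\|^2$. Maximizing over $(G,\alpha)$ gives $J$.

(2) We may assume $k<N$ and $\varepsilon r^k\to0$. In the remaining cases, both sides tend to $0$ or both tend to $1$ along subsequences. On the window, $\nu=\varepsilon r^k(\delta,0)$ and $\|\delta\|^2=2$, while
$$v_N=s+1-\frac{\varepsilon}{1+r}+o(1)=s+\frac{2r}{1+r}+o(1).$$
We have $|\langle\delta,\mu_N\rangle|=\varepsilon r^k$. The quantity $|\langle\delta,e_t\rangle|$ equals $0$ for $t<i$, equals $1$ for $t=i$, and equals $\varepsilon r^{t-i-1}$ for $t>i$. Formula (3) then gives $K(\delta,0)=v_N(\delta,0)+O(\varepsilon r^k)$. Hence $\Delta^2=(1+o(1))\,2p\varepsilon^2r^{2k}/v_N$.

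In both cases, the claim follows from Theorem 4.4, because $\Psi((1+o(1))x)=\Psi(x)+o(1)$ uniformly in $x\ge0$. ∎

### B.5 Proof of Proposition 4.6

If $k\ge N$, both sides are $o(1)$. Otherwise, put $A_t=Q_N\cdots Q_{t+1}$. Given all inputs, $x_N^{(0)}$ and $\tilde x_N^{(0)}$ are Gaussian. Their mean difference is $\nu=A_iP_i\delta$, and their common covariance is
$$\Sigma=\frac{3\tau}pA_0A_0^\top+\sum_tA_tM_tA_t^\top .$$
With probability tending to one, $\|A_0\|=o(1)$ and all nonzero eigenvalues of all the $M_t$ equal $(1+O(\sqrt\varepsilon))\sigma^2/p$. Since $\sum_tA_tP_tA_t^\top=I-A_0A_0^\top$, we obtain $\|p\Sigma/\sigma^2-I\|\to0$ in probability.

By B.1(1), $p\|\nu\|^2/(nr^k\|\delta\|^2)\to1$ in probability. The conditional advantage is $\Psi(\|\Sigma^{-1/2}\nu\|)$. Taking expectations and applying Lemma A.3(b) completes the proof. ∎
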